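\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dbar}{\overline{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1: #2}\par\nopagebreak}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf\Large The Price of Low Bias:\\ The Bias--Accuracy Frontier under Arbitrary Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
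Scores that evaluate a collection of items should be accurate in total, and should not systematically favor any one item. Wang, Shah and Ravi showed that in the Bradley--Terry--Luce (BTL) model with a box constraint, the largest bias across items can be reduced at no cost in the minimax rate. They left the tradeoff in other problems open. We determine this tradeoff for \emph{every} compact convex constraint set, in the Gaussian sequence model and in parametric and nonparametric models of pairwise comparisons. The best mean squared error under a bias budget is the minimax risk plus an explicit geometric term, which counts the coordinates that are locally free at a common point of the set. The formula is tight up to constants in the error and a doubly logarithmic factor in the budget, and this factor disappears under mild conditions. It is attained by projecting any accurate estimator onto a data-dependent box inside which every estimator has low bias. New rates follow. In isotonic regression with $d$ observations, the smallest bias of a minimax-optimal estimator has order $d^{-1/9}$. Under strong stochastic transitivity with unknown ranking, small bias forfeits the entire benefit of the model.
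\end{abstract}

\section{Introduction}

Leaderboards, peer grading and crowdsourcing all turn noisy evidence into one number per item. The evidence on any single item is usually thin, so the estimates lean on assumptions: the qualities lie in a bounded range, they respect a known seeding, or the win probabilities are transitive. Such assumptions can lower the total error by orders of magnitude. They do so by letting the data on some items move the estimates of others, and this can leave a particular item systematically overrated or underrated.

Wang, Shah and Ravi~\cite{wsr} proposed to measure this unfairness by the largest bias across the items. They studied the BTL model~\cite{bt,luce} with $d$ items, $k$ comparisons per pair, and parameters in a box. They proved that the maximum-likelihood estimator has bias $\Omega(1/\sqrt{dk})$, and that stretching the box lowers the bias to $\widetilde O(1/(dk))$ while preserving the minimax rate. They closed with three directions: random designs, other links such as that of Thurstone~\cite{thurstone}, and the bias--accuracy tradeoff in other estimation problems.

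A box is a special constraint, because it does not improve the rate of estimation and can be relaxed almost for free. In this paper we ask what low bias costs when the constraint does matter. We answer this for all convex constraints at once.

\subsection{Models}\label{sec:models}

The unknown parameter $\theta$ lies in a known nonempty compact set $K\subset\R^p$, where $p\ge2$. We consider three models, each with a known noise level $\sigma$.

\begin{itemize}
\item[(G)] \emph{Gaussian scores.} We observe $Y\sim N(\theta,\sigma^2I_p)$.

\item[(P)] \emph{Parametric comparisons.} There are $p=d$ items, and $K\subseteq\Theta_B:=\{\theta:\norm\theta_\infty\le B,\ \sum_a\theta_a=0\}$. Item $a$ beats item $a'$ with probability $F(\theta_a-\theta_{a'})$. The link $F:\R\to(0,1)$ is three times continuously differentiable, with $F'>0$ and $F(-t)=1-F(t)$. This includes the BTL and Thurstone models. We set $\sigma^2=1/(dk)$.

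\item[(N)] \emph{Nonparametric comparisons.} The parameter has one coordinate for each pair $a<a'$ of $d$ items, namely the probability $\theta_{aa'}$ that $a$ beats $a'$. Here $p=\binom d2$ and $K\subseteq[\frac14,\frac34]^p$. We set $\sigma^2=1/k$.
\end{itemize}
In (P) and (N) we observe $n=k\binom d2$ independent comparisons, each on a uniformly random pair, where $k\ge1$.

\subsection{Metrics}

\paragraph{Accuracy and bias.} Following~\cite{wsr}, we judge a possibly randomized estimator $\widehat\theta$ by
\[
\alpha(\widehat\theta):=\sup_{\theta\in K}\E_\theta\norm{\widehat\theta-\theta}_2^2
\qquad\text{and}\qquad
\beta(\widehat\theta):=\sup_{\theta\in K}\norm{\E_\theta\widehat\theta-\theta}_\infty .
\]

\paragraph{Frontier.} Our object of study is the best accuracy available under a bias budget $b>0$:
\[
\alpha^*(b):=\inf\{\alpha(\widehat\theta):\beta(\widehat\theta)\le b\}.
\]
In particular, $\alpha^*(\infty)$ is the ordinary minimax risk.

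\subsection{Contribution I: The frontier of every convex set}

For $x\in K$, let $K(x,\rho):=\{\theta\in K:\norm{\theta-x}_2\le\rho\}$. Define
\begin{equation}\label{eq:D}
s_i(x;b,\rho):=\sup_{\theta\ne\theta'\in K(x,\rho)}\frac{(\theta_i-\theta_i'-b)_+}{\norm{\theta-\theta'}_2},
\qquad
D(b,\rho):=\sup_{x\in K}\sum_{i=1}^p s_i(x;b,\rho)^2,
\end{equation}
where an empty supremum is $0$. The number $s_i$ lies in $[0,1]$. It is close to $1$ if, somewhere near $x$, coordinate $i$ can move by much more than $b$ while the others stay fixed. It is $0$ if the constraint pins the coordinate to within $b$. Thus $D$ is a soft count of the coordinates that are free near one point. Distant alternatives matter less, and we discount them by setting
\[
\Dbar(b):=\sup_{r\ge1}\,e^{-r^2}D(b,r\sigma).
\]

\begin{theorem}[Frontier; Informal]
For every convex $K$, we have $\alpha^*(b)\approx\alpha^*(\infty)+\sigma^2\Dbar(b)$, up to constant factors in the accuracy and a factor $O(\log\log p)$ in the budget.
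\end{theorem}

So a budget $b$ is free essentially when $\sigma^2\Dbar(b)$ is at most the minimax risk. The upper bound comes from a post-processing step that applies to any estimator. We solve $O(\log p)$ convex programs to build a data-dependent box, and project the given estimator onto it. Its error increases only additively, at every $\theta$. In model (P), the upper bound covers budgets down to $\widetilde O(1/(dk^{3/2}))$.

\subsection{Contribution II: New rates for ordered items}

The count $D$ is often easy to compute, and the resulting frontiers differ sharply from the one for a box. Table~\ref{tab} summarizes them. We write SST for strong stochastic transitivity.

\begin{theorem}[Ordered items; Informal]
In isotonic regression with $d$ observations and unit noise, we have $\alpha^*(b)\asymp d^{1/3}+\min\{d,b^{-3}\}$. Hence minimax-optimal accuracy is compatible with bias of order $d^{-1/9}$, and with no smaller order.
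\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Constraint & $\alpha^*(\infty)$ (known) & Price of bias $b$ (this paper)\\
\midrule
Box, BTL or Thurstone & $\Theta(1)$ \cite{hajek,shah16} & $O(1)$, down to $b=\widetilde O(1/d)$\\
Monotone Gaussian means & $\Theta(d^{1/3})$ \cite{zhang,bellec} & $\min\{d,\ b^{-3}\}$\\
SST, known ranking & $\widetilde\Theta(d)$ \cite{shah17,mao} & $\min\{d^2,\ d\,b^{-2}\}$\\
SST, unknown ranking & $\widetilde\Theta(d)$ \cite{shah17,mao} & $d^2$\\
\bottomrule
\end{tabular}
\caption{For $b$ below a small constant, $\alpha^*(b)$ has the order of the sum of the last two columns. Here $\sigma=1$ in the Gaussian model and $k=1$ in the comparison models.}\label{tab}
\end{table}

\subsection{Related work}

The closest general result is due to Low~\cite{low}. He found the exact tradeoff between worst-case bias and worst-case variance for \emph{one} linear functional over a convex set in Gaussian noise. As in~\cite{donoho,jn}, affine estimators are optimal there. Applying that theory to each coordinate puts the supremum over $x$ inside the sum in~\eqref{eq:D}, which can lose a polynomial factor. In isotonic regression, for example, every affine estimator with small bias has error of order $d$. The main difficulty in our problem is to keep the supremum outside.

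Derumigny and Schmidt-Hieber~\cite{dsh} develop inequalities that bound the variance from below in terms of the bias, and apply them to several smoothness and sparsity classes. Our lower bound is an argument of the same family, which goes back to Chapman and Robbins~\cite{cr}. Neykov~\cite{neykov} characterizes the endpoint $\alpha^*(\infty)$ for convex sets in model (G) by local entropy. We know of no earlier characterization of the rest of the frontier.

Among results on particular problems, Dai, Song, Barber and Raskutti~\cite{dai} bound the bias of isotonic least squares at smooth, strictly increasing signals, whereas our bias is uniform over all signals. Aiyer and Shao~\cite{aiyer} obtain exponentially small bias for a BTL difference from repeated comparisons of one pair, under a range constraint.

Our estimator uses several known devices. Affine upper and lower bounds tied to a local modulus appear in the work of Cai and Low~\cite{cailow} on confidence intervals. Clipping an accurate estimator toward an unbiased one is the limited translation of Efron and Morris~\cite{em}. Reweighting the cases that remain unresolved is the idea behind boosting~\cite{fs}. We also use the median of means~\cite{ny}, and an $\ell_\infty$ argument from~\cite{wsr}.

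\section{Main results}

Throughout, $c$ and $C$ are positive constants. They may depend on $B$ and $F$ in model (P), and are universal otherwise. They never depend on $K$. In the comparison models we assume that $d\ge d_0$ for such a constant $d_0$. Put
\[
J:=\lceil\log p\rceil,\qquad \Lambda:=\log(J+2),\qquad r_j:=\min\{j,\Lambda\sqrt j\}\quad(j\ge1).
\]
Let $b_0:=(\log n)^{3/2}/(dk^{3/2})$ in model (P), and $b_0:=0$ in the other two models.

\subsection{The frontier}

\begin{theorem}\label{thm:main}
The following statements hold in each of the models (G), (P) and (N).
\begin{enumerate}[(a)]
\item For every $K$, convex or not, and all $b,r>0$,
\[
\alpha^*(b)\ge c\,\sigma^2e^{-Cr^2}D(2b,r\sigma).
\]
\item Let $K$ be convex and $b>b_0$. For every estimator $\widetilde\theta$ there is an estimator $\widehat\theta$ with $\beta(\widehat\theta)\le Cb$ such that, for all $\theta\in K$,
\begin{equation}\label{eq:upper}
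\E_\theta\norm{\widehat\theta-\theta}_2^2\le\E_\theta\norm{\widetilde\theta-\theta}_2^2+C\sigma^2\Psi(b),
\qquad
\Psi(b):=1+\sum_{j\ge1}e^{-2j}D(b,r_j\sigma).
\end{equation}
If $K$ is centrally symmetric, then $r_j$ may be replaced by $\sqrt j$.
\end{enumerate}
\end{theorem}

To compare the two parts, shrink the points $\theta,\theta'$ in~\eqref{eq:D} toward $x$. For convex $K$ this gives
\begin{equation}\label{eq:scale}
D(b,\lambda\rho)\le D(b/\lambda,\rho)\qquad\text{for all }\lambda\ge1 .
\end{equation}

\begin{corollary}\label{cor}
Let $K$ be convex and $b>Cb_0$. Then
\begin{equation}\label{eq:frontier}
c\big(\alpha^*(\infty)+\sigma^2\Dbar(Cb)\big)\ \le\ \alpha^*(b)\ \le\ \alpha^*(\infty)+C\sigma^2\Big(1+\Dbar\Big(\frac{b}{C\Lambda}\Big)\Big).
\end{equation}
If $K$ is centrally symmetric, then $\Lambda$ may be replaced by $1$. If $D(b/C,r\sigma)\le Me^{r}$ for all $r\ge1$, then $\alpha^*(b)\le\alpha^*(\infty)+C\sigma^2(1+M)$.
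\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(a) with $r/\lambda$ in place of $r$, where $\lambda\ge1$ is a large constant. By~\eqref{eq:scale}, this gives $\alpha^*(b)\ge c\sigma^2e^{-r^2}D(2\lambda b,r\sigma)$. Also $\alpha^*(b)\ge\alpha^*(\infty)$, which proves the lower bound. For the upper bounds, apply Theorem~\ref{thm:main}(b) with budget $b'=b/C$. By~\eqref{eq:scale},
\[
D(b',r_j\sigma)\le D(b'/\Lambda,\sqrt j\,\sigma)\le e^j\,\Dbar(b'/\Lambda).
\]
The symmetric case is the same with $\Lambda=1$, and the last claim follows from $r_j\le j$.
\end{proof}

The additive term $\sigma^2$ in~\eqref{eq:frontier} is harmless when $K$ has diameter at least $\sigma$, since the two-point method then gives $\alpha^*(\infty)\ge c\sigma^2$. For $K=\Theta_B$, the trivial bound $D\le d$ gives bias $\widetilde O(1/(dk^{3/2}))$ at an additive cost of $O(1/k)$. This is the conclusion of~\cite{wsr}, now with random pairs and any smooth link.

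We sketch the proof here and give it in full in Appendix~\ref{app:main}. For part (a), an estimator with small bias must have different means at $\theta$ and $\theta'$. When both points are statistically close to $x$, this forces variance at $x$. Each coordinate may use its own pair of points, and all the variances are incurred at the same $x$.

For part (b), we enclose each coordinate between two affine functions of the whole vector, and call such a pair a \emph{bracket}. Its width governs the bias, and its slope governs the noise. Convex duality gives cheap brackets that are narrow at any prescribed point. The minimax theorem then gives, for any weights on the coordinates, one family of brackets that is narrow \emph{on weighted average} at every point of $K$. We test the widths on fresh data, keep the brackets that pass, and reweight the coordinates by what they currently cost. Each round cuts the inherited cost by a constant factor. The final brackets define the box.

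\subsubsection{Intuition for Theorem~\ref{thm:main}}

Consider monotone vectors in $[-1,1]^d$ with $\sigma=1$. Stretching the range is of no use here. Even with no range constraint, the least squares estimate of $\theta_d$ is at least $\max\{Y_d,(Y_{d-1}+Y_d)/2\}$, so its bias at $\theta=0$ is of constant order.

Now take a staircase with about $1/b$ steps, each of height $4b$. The item at the edge of a step can move up or down by $4b$ without disturbing any other item. To keep its bias below $b$, an estimator must rely on that item's own observation, and pays constant variance. Moreover, the data locate each edge only to within about $1/b^2$ positions, so all the items in such a window must be treated in this way. The total is $(1/b)\cdot(1/b^2)=b^{-3}$. Every item is free near \emph{some} staircase, which is why affine estimators pay $d$. Our estimator pays only for as many items as can be free near one staircase.

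\subsection{Ordered items}

Let $K_{\rm mon}$ be the set of nondecreasing vectors in $[-1,1]^d$. In model (P), we take $B=1$ and also require $\sum_a\theta_a=0$. In model (N), let $K_{\rm known}$ be the set of $\theta\in[\frac12,\frac34]^p$ for which $\theta_{aa'}$ is nonincreasing in $a$ and nondecreasing in $a'$. This is the SST condition for the ranking $1,\dots,d$. Let $K_{\rm unknown}$ consist of the parameters that lie in $K_{\rm known}$ after some relabeling of the items.

\begin{theorem}\label{thm:ex}
Let $d\ge d_0$, $\sigma\le1$ and $Cb_0<b\le c\sigma$.
\begin{enumerate}[(a)]
\item For $K_{\rm mon}$ in model (G) or (P),
\[
\alpha^*(b)\asymp\alpha^*(\infty)+\sigma^2\min\{d,\ \sigma^2/b^3\}.
\]
In model (G), every affine estimator with bias at most $b$ has mean squared error at least $cd\sigma^2$.
\item For $K_{\rm known}$, we have $\alpha^*(b)\asymp\alpha^*(\infty)+\sigma^2\min\{d^2,\ d\sigma/b^2\}$.
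\item For $K_{\rm unknown}$, we have $\alpha^*(b)\asymp d^2\sigma^2$.
\end{enumerate}
\end{theorem}

In model (G) with $\sigma=1$, the minimax risk over $K_{\rm mon}$ has order $d^{1/3}$~\cite{zhang,bellec}. Equating it with $b^{-3}$ gives the threshold $d^{-1/9}$. The rate in part (c) is that of the raw win counts, so an estimator with small bias gains nothing in rate from transitivity. The proof is in Appendix~\ref{app:ex}.

\section{Conclusions and discussions}

Under a convex constraint, the price of low bias is the noise variance times the number of coordinates that are locally free at one point. For a box, this price is no larger than the minimax risk, which explains why~\cite{wsr} could reduce the bias for free. For order constraints it grows polynomially as the budget shrinks, and a designer has to choose a point on the frontier.

Several questions remain. We do not know whether the factor $\log\log p$ in~\eqref{eq:frontier} is ever needed. It arises from dividing the data among the rounds. The floor $b_0$ in model (P) comes from a second-order approximation, and we do not claim that it is optimal. Our comparison models use uniformly random pairs, and fixed schedules are not covered. Finally, the lower bound holds for nonconvex sets, but we have no general matching upper bound for them.

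\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

After the preliminaries, we prove part (b) in Appendix~\ref{app:ub} and part (a) in Appendix~\ref{app:lb}. The lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Notation and preliminaries}

\textbf{(i) Notation.} An unlabeled norm is Euclidean, $e_i$ is a standard basis vector, and $\one$ is the all-ones vector. We write $f\lesssim g$ for $f\le Cg$. Note that $\sqrt j\le r_j\le j$.

\medskip\noindent\textbf{(ii) The minimax theorem.} Let $\mathcal X$ and $\mathcal Y$ be nonempty compact convex subsets of Euclidean spaces. If $f(x,y)$ is continuous, convex in $x$ and concave in $y$, then $\min_{\mathcal X}\max_{\mathcal Y}f=\max_{\mathcal Y}\min_{\mathcal X}f$~\cite{sion}.

\medskip\noindent\textbf{(iii) Median of means.} Let $m\ge0$ be an integer with $2m+1\le M$. Given $M$ numbers, form $2m+1$ disjoint blocks of size $\lfloor M/(2m+1)\rfloor$. The \emph{$m$-median} is the median of the block means. The $0$-median is the sample mean.

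\begin{lemma}\label{lem:mom}
Let $\widehat\mu$ be the $m$-median of $M$ independent variables, each with mean $\mu$ and variance at most $Mt^2$. If $\tau\ge25\sqrt m\,t$, then $\E(|\widehat\mu-\mu|-\tau)_+^2\le6t^2e^{-3m}$.
\end{lemma}

\noindent\textbf{(iv) Brackets.} A \emph{bracket} for coordinate $i$ is a pair $(L,U)$ of affine functions on $\R^p$ such that
\[
L(\theta)\le\theta_i\le U(\theta)\qquad\text{for all }\theta\in K.
\]
Its \emph{width} is the affine function $w=U-L$, which is nonnegative on $K$. Its \emph{slope} is $\max\{\norm{\nabla L},\norm{\nabla U}\}$. Its \emph{cost} is $\kappa(\sigma\cdot\text{slope})$, where
\[
\kappa(t):=t^2e^{-8b^2/t^2},\qquad\kappa(0):=0 .
\]
With $z=8b^2/t^2$ we have $\kappa''(t)=(2+2z+4z^2)e^{-z}$. So $\kappa$ is convex and increasing, and the cost is a continuous convex function of $(L,U)$.

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:ub}

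We first construct the box from unbiased observations with bounded covariance. We then reduce the three models to that case.

\subsubsection{Core case: unbiased observations}

\begin{proposition}\label{prop:box}
There is an integer $N\lesssim J^2$, depending only on $p$, with the following property. Let $K$ be compact and convex, $b>0$ and $A\ge1$. Let $Y_1,\dots,Y_N$ be independent, with an unknown common mean $\theta\in K$ and $\Cov(Y_l)\preceq AJ^2\sigma^2I$. From these vectors one can construct compact intervals $I_1,\dots,I_p$ such that:
\begin{enumerate}[(i)]
\item every random variable $T$ that takes its value in $I_i$ satisfies $|\E T-\theta_i|\le C_Ab$;
\item $\sum_i\E\dist(\theta_i,I_i)^2\le C_A\sigma^2\Psi(b)$.
\end{enumerate}
Here $C_A$ depends only on $A$. For centrally symmetric $K$, one may replace $r_j$ by $\sqrt j$ in $\Psi$.
\end{proposition}

In this proof, constants may depend on $A$. Set
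\[
\tau:=100\sqrt A\,b,\qquad m_j:=\lceil\log(j+1)\rceil,\qquad M_0:=3J^2,\qquad M_j:=\lceil3J^2m_j/r_j^2\rceil\quad(1\le j\le J).
\]
Let $N:=\sum_{j=0}^JM_j$, and split the vectors into groups $0,\dots,J$ of these sizes. Since $r_j\le J$, we have $M_j\ge2m_j+1$. Also $N\lesssim J^2$, because
\[
\sum_{j\le J}\frac{m_j}{r_j^2}\le\sum_{j\ge1}\frac{m_j}{j^2}+\frac{\Lambda+1}{\Lambda^2}\sum_{j\le J}\frac1j\lesssim1 .
\]

\step{1}{Construct cheap brackets that are narrow at a given point}

For $r\ge1$, let $\mathcal B_r$ be the set of families $(L_i,U_i)_{i\le p}$ of brackets in which each member has slope at most $3$, satisfies $\norm{\nabla w_i}\le4b/(r\sigma)$, and satisfies $w_i\le4b+6\operatorname{diam}K$ on $K$. This set is compact and convex. Define
\[
V(r):=9\sigma^2D(b,r\sigma)+30\sigma^2\sum_{l\ge1}e^{-2l}D(b,\sqrt l\,\sigma).
\]

\begin{lemma}\label{lem:local}
For every $x\in K$ and $r\ge1$, there is a family in $\mathcal B_r$ of total cost at most $V(r)$ such that $L_i(x)=x_i-2b$ and $U_i(x)=x_i+2b$ for every $i$.
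\end{lemma}

\step{2}{Make the brackets narrow on weighted average at all points}

Fix weights $h_1,\dots,h_p\ge0$. The function $\sum_i\mathrm{cost}_i+\tau^{-1}\sum_ih_iw_i(x)$ is convex in the family and affine in $x\in K$. For each fixed $x$, Lemma~\ref{lem:local} bounds its minimum over $\mathcal B_r$ by $V(r)+(4b/\tau)\sum_ih_i$. By the minimax theorem, a single family in $\mathcal B_r$ satisfies
\begin{equation}\label{eq:weighted}
\sum_i\mathrm{cost}_i+\sum_ih_i\frac{w_i(x)}\tau\le V(r)+0.04\sum_ih_i\qquad\text{for all }x\in K.
\end{equation}
Finding this family is a convex program.

\step{3}{Test, replace and reweight}

Each coordinate holds one bracket at all times. Initially both of its functions are $x\mapsto x_i$, so the width is zero and the cost is at most $\sigma^2$. For $j=J,J-1,\dots,1$ in this order, we run the following round.
\begin{enumerate}
\item Let $h_i$ be the cost of the bracket held by coordinate $i$. Take a family of candidates satisfying~\eqref{eq:weighted} with $r=r_j$, and call their widths $w_{ij}$.
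\item Let $\widehat w_{ij}$ be the $m_j$-median of the values $w_{ij}(Y_l)$ over group $j$.
\item If $\widehat w_{ij}\le3\tau$, coordinate $i$ accepts its candidate. Otherwise it keeps its bracket.
\end{enumerate}
The candidates depend only on finitely many earlier accept-or-reject decisions. They are therefore measurable and independent of group $j$.

Condition on the earlier rounds. The values $w_{ij}(Y_l)$ have mean $w_{ij}(\theta)$ and variance at most $16AJ^2b^2/r_j^2\le M_j\cdot16Ab^2/m_j$. Put $\xi_{ij}:=(|\widehat w_{ij}-w_{ij}(\theta)|-\tau)_+$. Lemma~\ref{lem:mom} with $t^2=16Ab^2/m_j$ gives
\begin{equation}\label{eq:xi}
\E[\xi_{ij}^2\mid\text{earlier rounds}]\le\frac{\tau^2}{100\,(j+1)^3}.
\end{equation}

We first bound the cost. A rejection requires $w_{ij}(\theta)>\tau$ or $\xi_{ij}>\tau$. Since $w_{ij}(\theta)\ge0$, its conditional probability is at most $w_{ij}(\theta)/\tau+0.01$. Let $\Phi_j$ be the total held cost after round $j$, and let $\Phi_{J+1}\le p\sigma^2$ be the initial cost. After the round, coordinate $i$ costs at most the cost of its candidate, plus $h_i$ if it rejected. So~\eqref{eq:weighted} at $x=\theta$ gives
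\[
\E[\Phi_j\mid\text{earlier rounds}]\le V(r_j)+0.05\,\Phi_{j+1}\le V(r_j)+e^{-2}\Phi_{j+1}.
\]
Iterating, and using $\sqrt l\le r_l$ and $e^J\ge p$, we obtain
\begin{equation}\label{eq:cost}
\E\Phi_1\le\sum_{j=1}^Je^{-2(j-1)}V(r_j)+e^{-2J}p\sigma^2\lesssim\sigma^2\Psi(b).
\end{equation}

We next bound the widths. Let $(L_i,U_i)$ be the bracket held at the end, with width $w_i$. An accepted candidate has $w_{ij}(\theta)\le4\tau+\xi_{ij}$. By~\eqref{eq:xi}, \emph{every} coordinate satisfies
\begin{equation}\label{eq:width}
\E w_i(\theta)\le4\tau+\sum_{j=1}^J\E\xi_{ij}\lesssim b .
\end{equation}
In addition, the final bracket has slope at most $3$ and $\norm{\nabla w_i}\le4b/\sigma$.

If $K$ is symmetric about a point $x$, we skip the rounds. Take the functions $U_i$ from Lemma~\ref{lem:local} at $x$ with $r=1$, and set $L_i:=U_i-4b$. This is a bracket, because the inequality $2x_i-\theta_i\le U_i(2x-\theta)$ rearranges to $L_i(\theta)\le\theta_i$. The widths equal $4b$ and the total cost is at most $V(1)$. Hence all the conclusions of this step hold with $\sqrt j$ in place of $r_j$.

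\step{4}{Turn the brackets into a box}

Condition on groups $1,\dots,J$. Let $t_i\le3\sigma$ be $\sigma$ times the slope of the final bracket $i$. Put $m:=\min\{J,\lfloor3b^2/t_i^2\rfloor\}$, with $m:=J$ if $t_i=0$. Let $\widehat L_i$ and $\widehat U_i$ be the $m$-medians of $L_i(Y_l)$ and $U_i(Y_l)$ over group $0$. Define
\[
I_i:=\big[\min\{\widehat L_i,\widehat U_i\}-\tau,\ \max\{\widehat L_i,\widehat U_i\}+\tau\big],
\qquad
\zeta_i:=\big(\max\{|\widehat L_i-L_i(\theta)|,|\widehat U_i-U_i(\theta)|\}-\tau\big)_+ .
\]
Write $\E'$ for the conditional expectation. Lemma~\ref{lem:mom} applies with $t^2=At_i^2$, and $e^{-3m}\le e^{3-9b^2/t_i^2}+e^{-3J}$. Therefore
\begin{equation}\label{eq:zeta}
\E'\zeta_i^2\le12At_i^2e^{-3m}\lesssim\kappa(t_i)+\sigma^2/p .
\end{equation}
Since $L_i(\theta)\le\theta_i\le U_i(\theta)$, we have $\dist(\theta_i,I_i)\le\zeta_i$. Summing~\eqref{eq:zeta} and using~\eqref{eq:cost} proves (ii).

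For (i), let $T\in I_i$. Suppose first that $m\ge1$. Then $t_i^2\le3b^2$, so the first inequality in~\eqref{eq:zeta} gives $\E'\zeta_i\lesssim b$. Also $|T-\theta_i|\le w_i(\theta)+2\tau+\zeta_i$.

Suppose next that $m=0$. Then $\widehat L_i$ and $\widehat U_i$ are sample means. Thus $\E'\widehat U_i=U_i(\theta)$ is within $w_i(\theta)$ of $\theta_i$. The difference $\widehat U_i-\widehat L_i$ has mean $w_i(\theta)$ and standard deviation at most $\sqrt A\,\sigma\norm{\nabla w_i}\le\tau$. Also $|T-\widehat U_i|\le|\widehat U_i-\widehat L_i|+\tau$.

In both cases $|\E'T-\theta_i|\le2w_i(\theta)+Cb$. Taking expectations and using~\eqref{eq:width} proves (i), and with it Proposition~\ref{prop:box}.

\subsubsection{Complete proof}

Given intervals $I_i$, let $\widehat\theta_i$ be the point of $I_i$ nearest to $\widetilde\theta_i$. This point is at most the larger of $\widetilde\theta_i$ and the left endpoint, and at least the smaller of $\widetilde\theta_i$ and the right endpoint. Hence
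\begin{equation}\label{eq:proj}
|\widehat\theta_i-\theta_i|\le\max\{|\widetilde\theta_i-\theta_i|,\ \dist(\theta_i,I_i)\}.
\end{equation}
The theorem now follows whenever Proposition~\ref{prop:box} applies with a constant $A$. No independence between $\widetilde\theta$ and the intervals is needed.

\paragraph{Model (G).} Draw independent standard Gaussian vectors $G_1,\dots,G_N$ with average $\overline G$, and set $Y_l:=Y+\sigma\sqrt N(G_l-\overline G)$. These vectors are jointly Gaussian and uncorrelated, each with law $N(\theta,N\sigma^2I)$. So the proposition applies.

\paragraph{Model (N).} Encode a comparison of $a<a'$ as $p\,e_{aa'}$ if $a$ wins, and as $0$ otherwise. This vector has mean $\theta$ and covariance at most $pI$. Averages over $N$ disjoint sets of $\lfloor n/N\rfloor$ comparisons have covariance at most $2N\sigma^2I$. So the proposition applies.

\paragraph{Model (P).} Here we use observations that are nearly unbiased.

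\begin{lemma}\label{lem:pseudo}
In model (P), one can construct vectors $Y_1,\dots,Y_N$ with the following property. For each $\theta\in\Theta_B$ there is an event of probability at least $1-n^{-10}$, determined by the first half of the comparisons. On this event, and conditionally on that half, the vectors are independent, have covariance at most $CN\sigma^2I$, and have a common mean $\mu$ with $\norm{\mu-\theta}\le\delta:=Cb_0$.
\end{lemma}

Let $K'$ be the closed $\delta$-neighborhood of $K$. It is convex, and it is symmetric if $K$ is. The projection from $K'$ onto $K$ does not increase distances, and moves each coordinate by at most $\delta$. Therefore
\[
D_{K'}(b+2\delta,\rho)\le D_K(b,\rho)\qquad\text{for all }\rho .
\]
Apply Proposition~\ref{prop:box} to $K'$ with budget $b+2\delta\lesssim b$, and widen each interval by $\delta$ on both sides. We may assume that $\widetilde\theta\in K$, since projecting onto $K$ does not increase its error. By~\eqref{eq:proj}, both conclusions of the theorem hold conditionally on the first half, on the event of Lemma~\ref{lem:pseudo}.

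To handle the complement of the event, truncate each $\widehat\theta_i$ to $[-B-n^3,B+n^3]$. This does not increase the error. On the event, the conditional mean squared error before truncation is $O(d)=O(n)$, so truncation changes each conditional mean by $O(n^{-2})$. The complement adds $O(n^{-7})$ to the bias and $O(dn^{-4})$ to the mean squared error. Since $n^{-2}\lesssim b_0$ and $dn^{-4}\lesssim\sigma^2$, the proof is complete.\qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:lb}

Fix $x\in K$, and let $\ell_\theta$ be the likelihood ratio of the data under $\theta$ with respect to $x$.

\begin{lemma}\label{lem:lr}
There is a constant $\Gamma$ such that, for all $\theta,\theta'\in K(x,r\sigma)$,
\[
\E_x(\ell_\theta-\ell_{\theta'})^2\le\Gamma e^{2\Gamma r^2}\norm{\theta-\theta'}^2/\sigma^2 .
\]
\end{lemma}

Let $\beta(\widehat\theta)\le b$ and $\alpha(\widehat\theta)<\infty$. For $\theta,\theta'\in K(x,r\sigma)$,
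\[
\theta_i-\theta_i'-2b\le\E_\theta\widehat\theta_i-\E_{\theta'}\widehat\theta_i=\Cov_x(\widehat\theta_i,\ \ell_\theta-\ell_{\theta'}).
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:lr} give
\begin{equation}\label{eq:var}
\Var_x(\widehat\theta_i)\ge\Gamma^{-1}\sigma^2e^{-2\Gamma r^2}s_i(x;2b,r\sigma)^2 .
\end{equation}
Summing over $i$ and taking the supremum over $x$ proves the claim.\qed

\subsection{Proofs of lemmas}\label{app:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:mom}}

The cases $m=0$ and $t=0$ are immediate. Otherwise each block mean has variance at most $v:=6mt^2$. If $|\widehat\mu-\mu|>z$, then at least $m+1$ block means deviate by more than $z$. By Chebyshev's inequality and $\binom{2m+1}{m+1}\le4^m$, this has probability at most $4^m(v/z^2)^{m+1}$. Hence
\[
\E(|\widehat\mu-\mu|-\tau)_+^2\le\int_\tau^\infty2z\cdot4^m\Big(\frac v{z^2}\Big)^{m+1}dz=\frac vm\Big(\frac{4v}{\tau^2}\Big)^m\le6t^2\Big(\frac{24}{625}\Big)^m\le6t^2e^{-3m}.
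\]

\subsubsection{Proof of Lemma~\ref{lem:local}}

We start with an extension principle. Let $f$ be affine, with $f(x)=0$ and $f\le2b$ on $K(x,\rho)$. Shrinking toward $x$ shows that $f(\theta)\le2b+(2b/\rho)\norm{\theta-x}$ on all of $K$. Equivalently,
\[
\max_{\theta\in K}\ \min_{\norm g\le2b/\rho}\big[f(\theta)-\ip g{\theta-x}\big]\le2b .
\]
By the minimax theorem, some $g$ with $\norm g\le2b/\rho$ satisfies $f(\theta)\le2b+\ip g{\theta-x}$ on $K$.

Now suppose that a vector $v$ and a radius $\rho\ge r\sigma$ satisfy
\begin{equation}\label{eq:approx}
|\ip{e_i-v}{\theta-x}|\le2b\qquad\text{for all }\theta\in K(x,\rho).
\end{equation}
Applying the principle to $\pm\ip{e_i-v}{\theta-x}$ gives vectors $g^\pm$ and a bracket
\[
L_i(\theta)=x_i-2b+\ip{v-g^-}{\theta-x},\qquad U_i(\theta)=x_i+2b+\ip{v+g^+}{\theta-x}.
\]
Its slope is at most $\norm v+2b/\rho$, and $\norm{\nabla w_i}\le4b/(r\sigma)$.

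It remains to choose $v$ and $\rho$. Let $\rho_i:=\min\{\norm{\theta-x}:\theta\in K,\ |\theta_i-x_i|\ge2b\}$. If there is no such $\theta$, we use the constant bracket $x_i\pm2b$, which has cost zero. Otherwise $\rho_i\ge2b$, and pairing $x$ with a minimizer in~\eqref{eq:D} shows that
\begin{equation}\label{eq:rho}
b/\rho_i\le s_i(x;b,\rho')\qquad\text{for all }\rho'\ge\rho_i .
\end{equation}

\emph{Case 1: $\rho_i\le r\sigma$.} Take $\rho=r\sigma$, and let $s=s_i(x;b,r\sigma)$. The difference set $K(x,\rho)-K(x,\rho)$ is compact, convex and symmetric, and each $y$ in it satisfies $y_i-s\norm y\le b$. By the minimax theorem, some $v$ with $\norm v\le s$ satisfies $y_i-\ip vy\le b$ on this set. By symmetry,~\eqref{eq:approx} holds. By~\eqref{eq:rho}, the slope is at most $s+2b/\rho_i\le3s\le3$. The cost is therefore at most $9\sigma^2s_i(x;b,r\sigma)^2$.

\emph{Case 2: $\rho_i>r\sigma$.} Take $\rho=\rho_i$ and $v=0$. Then~\eqref{eq:approx} holds, since a violating point could be shrunk toward $x$ to contradict the definition of $\rho_i$. The slope is at most $2b/\rho_i\le1$. Let $l=\lceil\rho_i^2/\sigma^2\rceil$. By~\eqref{eq:rho}, the cost is at most
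\[
\kappa(2b\sigma/\rho_i)=4\sigma^2(b/\rho_i)^2e^{-2\rho_i^2/\sigma^2}\le30\,\sigma^2e^{-2l}s_i(x;b,\sqrt l\,\sigma)^2 .
\]

Summing over $i$ bounds the total cost by $V(r)$. Finally, $w_i(x)=4b$ and $\norm{\nabla w_i}\le6$, so the family lies in $\mathcal B_r$.

\subsubsection{Proof of Lemma~\ref{lem:pseudo}}

Encode a comparison as $X=\frac{d-1}4(e_{\rm winner}-e_{\rm loser})$. A direct calculation gives $\Cov(X)\preceq dI$ and $\E X=S(\theta)$, where
\[
S_a(\theta):=\frac1d\sum_{a'}\Big(F(\theta_a-\theta_{a'})-\frac12\Big).
\]
Put $\varepsilon:=\sigma\sqrt{\log n}$. We have $d/n\asymp\sigma^2$, $\varepsilon\lesssim1$, $N\sigma^2\lesssim1$ and $\sqrt d\,\varepsilon^3=b_0$.

\emph{A Laplacian bound.} Let $H=\frac1d\sum_{a<a'}q_{aa'}(e_a-e_{a'})(e_a-e_{a'})^\top$, where all $q_{aa'}\ge c$. For $v\perp\one$,
\begin{equation}\label{eq:lap}
\norm v\lesssim\norm{Hv}\qquad\text{and}\qquad\norm v_\infty\lesssim\norm{Hv}_\infty .
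\end{equation}
The first bound follows from $v^\top Hv\ge c\norm v^2$. For the second we compare extreme coordinates, as in~\cite{wsr}. If $v_a$ is largest and $v_{a'}$ is smallest, then
\[
(Hv)_a-(Hv)_{a'}\ge\frac cd\sum_l\big[(v_a-v_l)+(v_l-v_{a'})\big]\ge c\norm v_\infty .
\]

\emph{A pilot estimate.} Let $\overline X$ be the average over the first $\lfloor n/2\rfloor$ comparisons. By Bernstein's inequality and a union bound, $\norm{\overline X-S(\theta)}_\infty\lesssim\varepsilon+\varepsilon^2\lesssim\varepsilon$ with probability at least $1-n^{-10}$. This is the event in the lemma. From now on we condition on a first half that lies in it.

Let $\theta^0$ minimize $\norm{S(\cdot)-\overline X}_\infty$ over $\Theta_B$, and put $\Delta:=\theta-\theta^0$. Then $\norm{S(\theta)-S(\theta^0)}_\infty\lesssim\varepsilon$. By the mean value theorem on each pair, $S(\theta)-S(\theta^0)$ is a matrix of the above form applied to $\Delta$. Hence $\norm\Delta_\infty\lesssim\varepsilon$.

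\emph{The construction and its mean.} Let $H$ be the Jacobian of $S$ at $\theta^0$. It satisfies~\eqref{eq:lap}, and we write $H^{-1}$ for its inverse on $\one^\perp$. Define the bilinear map
\[
R(y,z)_a:=\frac1{2d}\sum_{a'}F''(\theta^0_a-\theta^0_{a'})(y_a-y_{a'})(z_a-z_{a'}).
\]
It takes values in $\one^\perp$ because $F''$ is odd, and $\norm{R(y,z)}_\infty\lesssim\norm y_\infty\norm z_\infty$.

From the remaining comparisons, form $3N$ disjoint sets of size $\lfloor n/(6N)\rfloor$. Each set, with average $\overline X'$, gives a vector $z:=H^{-1}(\overline X'-S(\theta^0))$. Its covariance is at most $\nu I$, where $\nu:=CN\sigma^2\lesssim1$. By Taylor's theorem and~\eqref{eq:lap}, its mean is
\[
\overline\Delta=\Delta+H^{-1}R(\Delta,\Delta)+O(\varepsilon^3)\qquad\text{in }\ell_\infty .
\]
In particular $\norm{\overline\Delta-\Delta}_\infty\lesssim\varepsilon^2$. Group these vectors into $N$ triples $(z_1,z_2,z_3)$, and for each triple set
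\[
Y:=\theta^0+z_1-H^{-1}R(z_2,z_3).
\]
By independence, the mean of $Y$ is $\mu=\theta^0+\overline\Delta-H^{-1}R(\overline\Delta,\overline\Delta)$. Thus $\norm{\mu-\theta}_\infty\lesssim\varepsilon^3$, and so $\norm{\mu-\theta}\lesssim b_0$.

\emph{The covariance.} By~\eqref{eq:lap}, it suffices to bound the covariance of $R(z_2,z_3)$. For a unit vector $v$, write $\ip v{R(y,z)}=y^\top Qz$, where $Q$ is symmetric. The absolute entries in row $a$ of $Q$ sum to at most $C(|v_a|+\norm v_1/d)$. Hence $\norm Q_F\lesssim1$ and $\norm{Q\overline\Delta}\lesssim\norm{\overline\Delta}_\infty\lesssim1$. By independence,
\[
\Var(z_2^\top Qz_3)\le\nu^2\norm Q_F^2+2\nu\norm{Q\overline\Delta}^2\lesssim\nu .
\]

\subsubsection{Proof of Lemma~\ref{lem:lr}}

In model (G), put $v_\theta:=(\theta-x)/\sigma$. Then $\E_x\ell_\theta\ell_{\theta'}=\exp\ip{v_\theta}{v_{\theta'}}$. In the comparison models, let $P_\theta$ be the law of one comparison, and put $v_\theta:=\sqrt n\,(dP_\theta/dP_x-1)\in L^2(P_x)$. Then $\E_x\ell_\theta\ell_{\theta'}=(1+\ip{v_\theta}{v_{\theta'}}/n)^n$. If $\pi_e(\theta)$ is the win probability on the pair $e$, then
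\[
\norm{v_\theta-v_{\theta'}}^2=k\sum_e\frac{(\pi_e(\theta)-\pi_e(\theta'))^2}{\pi_e(x)(1-\pi_e(x))}.
\]
This is $O(k\norm{\theta-\theta'}^2)$ in model (N), and $O(dk\norm{\theta-\theta'}^2)$ in model (P).

So in all three models $v_x=0$, $\norm{v_\theta-v_{\theta'}}^2\le\Gamma\norm{\theta-\theta'}^2/\sigma^2$, and $\E_x\ell_\theta\ell_{\theta'}=\sum_j\gamma_j\ip{v_\theta}{v_{\theta'}}^j$ with $0\le\gamma_j\le1/j!$. Let $q:=\Gamma r^2$, which bounds $\norm{v_\theta}^2$ and $\norm{v_{\theta'}}^2$. Telescoping the tensor powers gives
\[
\E_x(\ell_\theta-\ell_{\theta'})^2=\sum_{j\ge1}\gamma_j\norm{v_\theta^{\otimes j}-v_{\theta'}^{\otimes j}}^2\le\norm{v_\theta-v_{\theta'}}^2\sum_{j\ge1}\frac{j^2q^{j-1}}{j!}=\norm{v_\theta-v_{\theta'}}^2(1+q)e^q .
\]
The lemma follows from $1+q\le e^q$.

\section{Proof of Theorem~\ref{thm:ex}}\label{app:ex}

For the lower bounds we use $\alpha^*(b)\ge\alpha^*(\infty)$ together with Theorem~\ref{thm:main}(a) at $r=1$. For the upper bounds in (a) and (b) we use the last statement of Corollary~\ref{cor}. The additive $1$ there is absorbed, because both minima in the theorem are at least $1$ when $b\le\sigma\le1$. Since $D\le p$ always holds, it remains to estimate $D$ as follows. Put $\eta:=4b$.

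\subsection{Proof of Theorem~\ref{thm:ex}(a)}

\emph{Upper bound.} If $s_i(x;b,\rho)>0$, then some $\theta\in K(x,\rho)$ has $|\theta_i-x_i|>b/2$. Let $m=\lfloor16\rho^2/b^2\rfloor$. Suppose that $m<i\le d-m$ and $x_{i+m}-x_{i-m}\le b/4$. By monotonicity, such a $\theta$ would differ from $x$ by more than $b/4$ on $m+1$ coordinates, which contradicts $\norm{\theta-x}\le\rho$. Now $\sum_{m<i\le d-m}(x_{i+m}-x_{i-m})\le4m$. So at most $2m+16m/b$ coordinates have $s_i>0$, and $D(b,r\sigma)\lesssim r^2\sigma^2/b^3$.

\emph{Lower bound.} Let $m=\lfloor\sigma^2/\eta^2\rfloor\ge1$ and $q=\lfloor1/(2\eta)\rfloor\ge1$. Consider the staircase $x_i=\eta\min\{\lceil i/m\rceil-1,q\}$, and fix $i\le\min\{d,qm\}$. Obtain $\theta$ from $x$ by adding $\eta$ to each coordinate $i'\ge i$ with $\lceil i'/m\rceil=\lceil i/m\rceil$. Put $\theta'=\theta-\eta e_i$. All three vectors are monotone with entries in $[0,\frac12]$, and both $\theta$ and $\theta'$ are within distance $\sigma$ of $x$.

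Subtract from each vector its mean. The vectors now lie in $K_{\rm mon}$ in either model, their distances have not increased, and $\theta_i-\theta_i'=\eta(1-1/d)\ge3b$ for $d\ge4$. Hence $s_i(x;2b,\sigma)\ge\frac14$, and $D(2b,\sigma)\gtrsim\min\{d,\sigma^2/b^3\}$.

\emph{Affine estimators.} For each $i$, let $x$ have entries $\eta$ after position $i$ and $0$ elsewhere. The pair $(x+\eta e_i,x)$ gives $s_i(x;2b,\sigma)\ge\frac12$. In model (G), the variance of an affine estimator does not depend on $x$. So~\eqref{eq:var} forces variance at least $c\sigma^2$ in every coordinate.

\subsection{Proof of Theorem~\ref{thm:ex}(b)}

\emph{Upper bound.} Let $m=\lfloor4\rho/b\rfloor$. Consider a pair $(a,a')$ with $a-m\ge1$, $a'+m\le d$ and $a+m<a'-m$, and suppose that
\[
x_{a-m,a'+m}-x_{a+m,a'-m}\le b/4 .
\]
Any $\theta\in K_{\rm known}$ with $|\theta_{aa'}-x_{aa'}|>b/2$ differs from $x$ by more than $b/4$ on a square of $(m+1)^2$ pairs with a corner at $(a,a')$. It therefore lies outside $K(x,\rho)$, and $s_{aa'}(x;b,\rho)=0$. There are fewer than $2d$ lines on which $a+a'$ is constant, and $x$ is monotone along each. By the count in part (a), each line has $O(m/b)$ remaining pairs. Hence $D(b,r\sigma)\lesssim rd\sigma/b^2$.

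\emph{Lower bound.} Let $m=\lfloor\sigma/\eta\rfloor\ge1$ and $q=\lfloor1/(4\eta)\rfloor\ge1$. Call $\lceil(a'-a)/m\rceil$ the band of the pair $(a,a')$, and set
\[
x_{aa'}=\tfrac12+\eta\min\{\lceil(a'-a)/m\rceil-1,\ q\}.
\]
Fix a pair with $a'-a\le qm$. Obtain $\theta$ by adding $\eta$ to every pair $(u,u')$ in the same band with $u\le a$ and $u'\ge a'$. There are at most $m^2$ such pairs. Put $\theta'=\theta-\eta e_{aa'}$. The raised entries reach exactly the level of the next band, so both vectors lie in $K_{\rm known}$, within distance $\sigma$ of $x$. Thus $s_{aa'}(x;2b,\sigma)\ge\frac12$ for at least $\frac d2\min\{d-1,qm\}$ pairs, and $D(2b,\sigma)\gtrsim\min\{d^2,d\sigma/b^2\}$.

\subsection{Proof of Theorem~\ref{thm:ex}(c)}

Let $x_{aa'}=\frac58$ if $a\le d/2<a'$, and $x_{aa'}=\frac12$ otherwise. Fix $a\le d/2<a'$. The vector $x+\eta e_{aa'}$ lies in $K_{\rm unknown}$, as one sees by ranking $a$ first and $a'$ last. Pairing it with $x$ gives $s_{aa'}(x;2b,\sigma)\ge\frac12$. Hence $D(2b,\sigma)\gtrsim d^2$, and the lower bound follows because Theorem~\ref{thm:main}(a) does not need convexity. For the upper bound, the average of the encoded comparisons from Appendix~\ref{app:ub} is unbiased and has mean squared error at most $p\sigma^2$.\qed

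\end{document}
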